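# News Dissemination with Bounded Spam: Logistic Feedback on Arbitrary Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A fresh news item with an unknown topic vector in $\mathbb{R}^\tau$ is to be pushed to the interested members of a population of $n$ users. Each user can be contacted once and answers according to a logistic model. We show that the spam needed to reach nearly all of the audience does not grow with the population. For every set of interest vectors there is a policy that, for every topic vector, misses at most $\varepsilon n$ of the total interest and has spamming loss $O((\tau/\varepsilon)\log^3(\tau/\varepsilon))$, both in expectation. No assumption is made on the distribution of the users or on the length of any vector. For $\tau\ge3$, small $\varepsilon$ and $n\ge\tau/\varepsilon$, this is optimal in the worst case up to the logarithmic factor.

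The logistic model matters. If users also ignore the news with a fixed small probability, then for $\tau\ge6$ and large $n/\tau$ some populations force a loss of order $\tau\log(n/\tau)$. Our policy is not claimed to run in polynomial time.

## 1 Introduction

A push system must find out who wants a news item by sending it. Every message is both a delivery and an experiment, and a message to an uninterested user is spam. The goal is to reach the audience while spending little spam on locating it.

Massoulié, Ohannessian and Proutière [2] posed this problem for news with a single unknown topic. Su [1] proposed a multi-topic version, in which users and news are vectors and feedback is logistic in their inner product. The report [1] states an $O(\log T)$ bound on the spamming loss of stochastic gradient descent (SGD) over $T$ pushes. It assumes that users fill a ball uniformly, so that a user close to the current estimate is always available. Its constants depend on the radius of the ball, and it does not say how much of the audience is reached.

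Learning only from accepted examples is known as apple tasting [3]. For generalized linear and logistic feedback with bounded parameters, [4, 5] give regret bounds that grow roughly as $\sqrt n$. [6] lets the learner choose the order, and shows that the sum of the two kinds of error can still be of order $\sqrt n$. The closest result to ours is in [7]. There, an efficient learner who chooses the order labels 99% of any finite set with $\mathrm{poly}(\tau)$ mistakes. That result needs noiseless labels, revealed whichever way the learner predicts.

In this report we obtain a bound independent of $n$ with noisy, one-sided feedback, on every finite population, and with nearly linear dependence on $\tau$. The difficulty is that a tiny pocket of uninterested users can be hidden among the occasional dislikes of interested users. A standard analysis pays for such pockets each time the number of pushes doubles, which costs a factor $\log n$. Theorem 3 shows that this factor is unavoidable after an arbitrarily small fixed change to the feedback model.

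To avoid it, we budget dislikes rather than pushes. Under the logistic model, the wait for a dislike reveals how large the users' scores are. This lets us run SGD at a price of one dislike per step, and then infer that most users are interested without testing them.

Several tools are borrowed:

- Perceptron steps in radial isotropic position are used in [7], and inference from approximate margins in that position is used in [8].
- Waiting for a rare outcome is Haldane's inverse sampling [9]. Weighting users by a pilot estimate is related to local case-control sampling [10].
- Section 5.2 applies the weight doubling of Winnow [11] to the halfspace containers of [12].

## 2 Dissemination to a Finite Population

### 2.1 Problem Description

There are $n$ users with known interest vectors $x_1,\dots,x_n\in\mathbb{R}^\tau$, not necessarily distinct. The news has an unknown topic vector $\theta^*\in\mathbb{R}^\tau$. Put

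$$s_i=x_i^T\theta^*,\qquad p_i=h(s_i)=\frac1{1+e^{-s_i}},\qquad r_i=2p_i-1=\tanh(s_i/2).$$

User $i$ is *interested* if his score $s_i$ is positive and *uninterested* if it is negative. If the news is pushed to him, he likes it ($y_i=1$) with probability $p_i$ and dislikes it ($y_i=0$) otherwise, independently of the other users.

A *policy* pushes the news to users one at a time, at most once each, and stops when it chooses. It may be adaptive and randomized, and it sees $y_i$ only if it pushes to $i$. Its *spamming loss*, as in [1], and its *missed interest* are

$$K=\sum_{i\text{ pushed}}\max(0,-r_i),\qquad M=\sum_{i\text{ not pushed}}\max(0,r_i).$$

If a like earns 1 and a dislike costs 1, then $E[K+M]$ is the regret against a sender who knows $\theta^*$.

The decision to push to $i$ is independent of $y_i$, and $-r_i\le1-p_i$. Hence

$$E[K]\le E[\text{number of dislikes from uninterested users}].\tag{1}$$

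The same holds for any part of a policy, conditionally on its past. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.2 Results

**Theorem 1.** *For every population $x_1,\dots,x_n\in\mathbb{R}^\tau$ and every $\varepsilon\in(0,1/2]$ there is a policy such that, for every $\theta^*\in\mathbb{R}^\tau$,*

$$E[M]\le\varepsilon n\qquad\text{and}\qquad E[K]\le C\,\frac\tau\varepsilon\log^3\frac\tau\varepsilon.$$

**Theorem 2.** *Let $\tau\ge3$, $\varepsilon\le1/20$ and $n\ge\tau/\varepsilon$. There is a population of $n$ users on which every policy with $E[M]\le\varepsilon n$ for all $\theta^*$ has $\sup_{\theta^*}E[K]\ge c\tau/\varepsilon$.*

**Theorem 3.** *Fix $\eta\in(0,1/4]$ and change the model to $p_i=(1-\eta)h(s_i)$, keeping $r_i=2p_i-1$. Let $\tau\ge6$, and let $n/\tau$ be large enough in terms of $\eta$. There is a population of $n$ users on which every policy with $E[M]\le n/16$ for all $\theta^*$ has*

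$$\sup_{\theta^*}E[K]\ge c\,\tau\,\frac{\log(n/\tau)}{\log(1/\eta)}.$$

Sections 3 to 5 prove Theorem 1, and Section 6 proves Theorems 2 and 3. Section 7 treats news whose audience is much smaller than $n$. Users with $x_i=0$ affect neither $K$ nor $M$, so the policy of Theorem 1 ignores them.

## 3 Properties of a Finite Population

This section collects three standard tools.

### 3.1 Isotropic Position

**Lemma 1** ([8, 13, 14]). *Let $U$ be a nonempty set of users with nonzero vectors. There are a subspace $W$ of some dimension $k\ge1$ and an invertible linear map $F$ of $W$ with the following properties. The set $U'=\{i\in U:x_i\in W\}$ has size $m\ge|U|/\tau$, and the unit vectors $u_i=Fx_i/\|Fx_i\|$ satisfy*

$$\frac1m\sum_{i\in U'}u_iu_i^T=\frac1kI_W.\tag{2}$$

One takes $W$ of least dimension among the subspaces with the most users per dimension. Every nonzero proper subspace $W'$ of $W$ then holds fewer than $m\dim(W')/k$ users. This is the known sufficient condition for $F$ to exist.

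For $v\in W$, the numbers $(u_i^Tv)^2$ are at most $\|v\|^2$ and have mean at least $\|v\|^2/\tau$. Therefore

$$|u_i^Tv|\ge\frac{\|v\|}{\sqrt{2\tau}}\quad\text{for at least }\frac m{2\tau}\text{ users of }U'.\tag{3}$$

### 3.2 Containers

**Lemma 2** ([12]). *Let $V$ be a set of users and $\delta\in(0,1/2]$. There is a family of at most $(\tau/\delta)^{C\tau}$ subsets of $V$, called containers, such that every set $\{i\in V:x_i^T\theta<0\}$ lies in a container with at most $\delta|V|$ additional users.*

Repeated vectors cause no difficulty. Each of these finitely many sets is cut out by an affine halfspace with positive margin, so the vectors can first be perturbed to be distinct.

### 3.3 Least Squares

**Lemma 3.** *Push to each user of a set $V$ of unpushed users independently with probability $\pi>0$, and let $\mu\ge\max(2,\pi|V|)$. The feedback determines estimates $\hat r_i$ with*

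$$E\sum_{i\in V}(\hat r_i-r_i)^2\le\frac{C\tau\log\mu}{\pi}.$$

*Proof.* The functions $i\mapsto h(x_i^T\theta)$ have pseudo-dimension at most $\tau$. By Haussler's packing bound [15], they have a $1/\mu$-net $\mathcal N$ in mean absolute distance on $V$, with $|\mathcal N|\le e(\tau+1)(2e\mu)^\tau$. Define

$$X(f)=\sum_{i\text{ pushed}}\big[(f_i-y_i)^2-(p_i-y_i)^2\big].$$

The least squares fit $\hat f\in\mathcal N$ minimizes $X$. Comparing it with the net point nearest to $p$ gives $E[X(\hat f)]\le1$. For fixed $f$, Hoeffding's lemma gives

$$E[e^{-X(f)}]\le\prod_{i\in V}\Big(1-\pi+\pi e^{-(f_i-p_i)^2/2}\Big)\le\exp\Big(-\frac\pi3\sum_{i\in V}(f_i-p_i)^2\Big).$$

Summing over $\mathcal N$ and using Jensen's inequality,

$$E\Big[\frac\pi3\sum_{i\in V}(\hat f_i-p_i)^2-X(\hat f)\Big]\le\log|\mathcal N|.$$

Take $\hat r=2\hat f-1$. □

## 4 Performance of SGD with One Dislike per Step

Fix $\gamma\in(0,1/4]$. Call a user *strong* if $s_i\ge\gamma$ and *weak* otherwise. This section starts from a set with few weak users. With a number of dislikes polynomial in $\tau/\gamma$, it either pushes to or approves almost all of them. With high probability, every approved user is interested. Put

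$$P=\lceil10^5\tau^8/\gamma\rceil.$$

The exponents are generous because only their logarithmic effect survives in Section 5.

### 4.1 Stages and Races

The procedure works in *stages*. A stage receives a set $U$ of unpushed users and applies Lemma 1. With $\rho_i=\|Fx_i\|$, there is an unknown $\vartheta\in W$ such that

$$s_i=\rho_i\,u_i^T\vartheta\qquad(i\in U').$$

Write $N=\|\vartheta\|$. The stage aims to estimate $\vartheta$ with small relative error. Nothing bounds $N$ or the ratios of the $\rho_i$.

We allow an outside rule to *bar* users on the basis of the feedback so far. The rule is given in Section 5.2. A user is *blocked* if he has been pushed to or barred. All pushes in a stage are made by the following experiment.

**Race with weights $\nu_i\ge0$, $i\in U'$.** Repeat the following trial until the race ends.

- With probability $m/(m+\sum_j\nu_j)$, draw $i$ uniformly from $U'$, push to nobody, and end with outcome $(i,\text{idle})$.
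- Otherwise select $i$ with probability proportional to $\nu_i$. If he is not blocked, push to him. If he dislikes the news, end with outcome $(i,\text{dislike})$.

A race ends almost surely and produces at most one dislike.

The stage is *aborted* if, before some trial, more than $m/P$ users of $U'$ are blocked. For the analysis we imagine that an aborted stage continues, with nobody blocked from then on and with fresh independent feedback at every selection. The real and imagined stages agree unless there is an abort. Lemmas 4 to 6 concern the imagined stage.

**Lemma 4.** *Given the past, the outcome of a race is distributed as a mixture of laws of the form*

$$\Pr(i,\mathrm{dislike})=\frac{R_i}{m+\sum_jR_j},\qquad\Pr(i,\mathrm{idle})=\frac1{m+\sum_jR_j}.$$

*In each law, $R_i=0$ on a blocked set of at most $m/P$ users, and $R_i=\nu_i/(1+e^{s_i})$ elsewhere.*

*Proof.* Condition on the history before a trial. The trial ends the race with $(i,\text{dislike})$ with probability $R_i/(m+\sum_j\nu_j)$, and with $(i,\text{idle})$ with probability $1/(m+\sum_j\nu_j)$. Conditioning further on this trial being the last gives the stated law. □

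Lemmas 5 and 6 assume that

$$\text{at most }m/P\text{ users of }U'\text{ are weak}.\tag{4}$$

Every strong user has $\rho_iN\ge\gamma$, so (4) implies $N>0$. Call a user *good* if he is strong and not blocked. At every trial, all but $2m/P$ users of $U'$ are good.

### 4.2 Finding the Scale

Put $a=1/(8\tau^2)$ and $\lambda_0=\gamma/\max_i\rho_i$. Under (4) we have $\lambda_0\le N$.

**Algorithm 1** Scale search

1. Set $v=\frac1m\sum_{i\in U'}u_i$ and $\Lambda=\lambda_0$.
2. Let $Z=\{i\in U':u_i^Tv\ge a\}$. If $|Z|<2am$, return $\Lambda$.
3. For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, run a race with $\nu_i=e^{\lambda\rho_i}-1$ on $Z$ and $\nu_i=0$ elsewhere. Stop at the first race that ends in a dislike, say by user $i$ at level $\lambda$.
4. Set $\Lambda\leftarrow\max(\Lambda,\lambda)$ and $v\leftarrow v-au_i$. Go to step 2.

Call one execution of step 3 a *sweep*. A sweep ends almost surely, because $Z$ contains an unblocked user and the weights on $Z$ tend to infinity. It costs one dislike, however many levels it visits. Step 4 lowers $\|v\|^2$ by at least $a^2$. So $\|v\|\le1$ throughout, and there are at most $a^{-2}$ sweeps.

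**Lemma 5.** *Under (4), $N/P\le\Lambda\le PN$ with probability at least $4/5$, given the past.*

*Proof.* For the upper bound, let $\kappa=30/(a^3\gamma)$. The first level $\lambda\ge\kappa N$ is at most $2\kappa N$. At this level a good user of $Z$ has $\lambda\rho_i\ge\kappa s_i$. By convexity,

$$R_i\ge\frac{e^{\kappa s_i}-1}{e^{s_i}+1}\ge\kappa\tanh(s_i/2)\ge\frac{\kappa\gamma}3.$$

There are at least $am$ such users, so $\sum_iR_i\ge10m/a^2$. By Lemma 4, a sweep passes this level with probability at most $a^2/10$. Thus $\Lambda\le2\kappa N\le PN$ with probability at least $9/10$.

For the lower bound, let $\omega=\vartheta/N$. Say that a sweep gives a *false alarm* if it stops at a level $\lambda\le a^4N/20$ on a user with $u_i^T\omega>a^2$. For such a user and level, $\lambda\rho_i=ts_i$ with $0<t\le\lambda/(a^2N)\le1$. Convexity gives

$$R_i\le\frac{e^{ts_i}-1}{e^{s_i}+1}\le t\le\frac{\lambda}{a^2N}.$$

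So the race at level $\lambda$ gives a false alarm with probability at most $\lambda/(a^2N)$. The levels in question sum to at most $a^4N/10$. A sweep therefore gives a false alarm with probability at most $a^2/10$, and with probability at least $9/10$ no sweep does.

Suppose that there is no false alarm and that $\Lambda\le a^4N/20$. Then every update uses a vector with $u_i^T\omega\le a^2$. Strong users satisfy $u_i^T\omega\ge(u_i^T\omega)^2$, and all users satisfy $u_i^T\omega\ge(u_i^T\omega)^2-2$. By (2) and (4), the initial $v$ has $v^T\omega\ge1/\tau-2/P$. The final $v$ therefore has

$$v^T\omega\ge\frac1\tau-\frac2P-a^{-2}\cdot a\cdot a^2\ge\frac1{2\tau}.$$

The product $(u_i^Tv)(u_i^T\omega)$ is at most $a$ for strong users outside $Z$, and at most 1 for everyone. By (2),

$$4a=\frac1{2\tau^2}\le\frac1m\sum_{i\in U'}(u_i^Tv)(u_i^T\omega)\le a+\frac{|Z|}m+\frac1P.$$

This gives $|Z|\ge2am$, which contradicts the stopping rule. So without a false alarm, $\Lambda>a^4N/20\ge N/P$. □

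### 4.3 Descent

We now weight each user by the reciprocal of his estimated dislike probability. If the estimate were exact, dislikes would be spread uniformly over the unblocked users, as idle outcomes are over all users. The difference between the two serves as a gradient. A small shift $\beta$ prevents users with very large $\rho_i$ from stalling the descent.

**Algorithm 2** Averaged SGD

1. Set $\beta=\Lambda/P^3$, $\alpha=\beta/8$, $T=P^{11}$ and $w_1=0$.
2. For $t=1,\dots,T$:
   - Run a race with $\nu_i=1+\exp\big(\rho_i(u_i^Tw_t-\beta)\big)$.
   - Let $g_t=u_i$ on outcome $(i,\text{dislike})$, and $g_t=-u_i$ on outcome $(i,\text{idle})$.
   - Set $w_{t+1}=w_t-\alpha g_t$.
3. Return $\bar w=\frac1T\sum_{t=1}^Tw_t$.

**Lemma 6.** *Assume (4) and $N/P\le\Lambda\le PN$. Then $\|\bar w-\vartheta\|\le N/(8\sqrt\tau)$ with probability at least $49/50$, given the past.*

*Proof.* We have $N/P^4\le\beta\le N/P^2$. Put $d_t=\|w_t-\vartheta\|$ and $d_*=N/(80\sqrt\tau)$, so that $d_*\ge2N/P$. We first show that

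$$E\big[g_t^T(w_t-\vartheta)\mid\text{past}\big]\ge\beta\qquad\text{whenever }d_t\ge d_*.\tag{5}$$

Let $z_i=u_i^T(w_t-\vartheta)$. Under any one law of Lemma 4, the left side of (5) minus $\beta$ equals

$$\frac{\sum_i(R_i-1)(z_i-\beta)-2\beta m}{m+\sum_iR_i}.\tag{6}$$

For an unblocked user,

$$R_i-1=p_i\big(e^{\rho_i(z_i-\beta)}-1\big).$$

This has the sign of $z_i-\beta$, so his term in the numerator is nonnegative. The blocked users together contribute at least $-md_t/P$. Also $2\beta m\le md_t/P$.

By (3), at least $m/(4\tau)$ good users have $|z_i|\ge d_t/\sqrt{2\tau}$. For them,

$$|z_i-\beta|\ge\frac{d_t}{2\sqrt\tau},\qquad\rho_i|z_i-\beta|\ge\frac\gamma N\cdot\frac{d_*}{2\sqrt\tau}=\frac{\gamma}{160\tau}.$$

Since $p_i\ge1/2$ and $|e^x-1|\ge\min(|x|,1)/2$, they have $|R_i-1|\ge\gamma/(640\tau)$. Their total contribution is at least

$$\frac{md_t\gamma}{5120\,\tau^{5/2}}\ge\frac{2md_t}P.$$

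So (6) is nonnegative, which proves (5).

Next put $Y_t=\max(0,d_t^2-d_*^2)$ and

$$\Delta_t=d_{t+1}^2-d_t^2=-2\alpha g_t^T(w_t-\vartheta)+\alpha^2.$$

Then $Y_{t+1}^2\le(Y_t+\Delta_t)^2$. When $Y_t>0$, (5) gives $E[\Delta_t\mid\text{past}]\le-15\alpha^2$. In all cases,

$$\Delta_t^2\le8\alpha^2d_t^2+2\alpha^4\le8\alpha^2Y_t+10\alpha^2d_*^2.$$

Hence

$$E[Y_{t+1}^2]\le E[Y_t^2]-22\alpha^2E[Y_t]+10\alpha^2d_*^2.$$

Sum over $t$, and use $Y_1\le N^2$ and $\alpha\ge N/(8P^4)$:

$$\frac1T\sum_{t=1}^TE[Y_t]\le\frac{N^4}{22\alpha^2T}+\frac{10}{22}d_*^2\le d_*^2.$$

By convexity, $E\|\bar w-\vartheta\|^2\le2d_*^2$. Markov's inequality at distance $10d_*$ completes the proof. □

### 4.4 Approving Users

Let $I=\lceil\tau P\log(1/\gamma)\rceil$, and let $L$ be the least odd integer above $8\log(2I/\gamma^2)$.

A stage consists of $L$ runs, each being Algorithm 1 followed by Algorithm 2. Let $b_i$ be the median of the $L$ values $u_i^T\bar w$, and let $\hat N$ be the median of the $L$ values $\|\bar w\|$. If the stage is not aborted, it *approves* every $i\in U'$ with $b_i\ge\hat N/(2\sqrt\tau)$.

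The *approval procedure* on a set $V$ of unpushed users runs at most $I$ stages. Each stage receives the set $U$ of users of $V$ who have not yet been pushed to, barred or approved. The procedure stops early if $|U|\le\gamma n$.

**Lemma 7.** *Whatever the barring rule, the approval procedure produces at most*

$$D:=IL(P^{11}+a^{-2})\le(\tau/\gamma)^C$$

*dislikes. Suppose also that $V$ has at most $\gamma n/(\tau P)$ weak users. Then with probability at least $1-\gamma^2/2$, every approved user is interested, and all but $\gamma n$ users of $V$ are pushed to, barred or approved.*

*Proof.* Each sweep and each SGD step costs at most one dislike, which gives the count.

A stage is run only when $|U|>\gamma n$. Then $m>\gamma n/\tau$, so (4) holds. By Lemmas 5 and 6, each run has $\|\bar w-\vartheta\|\le N/(8\sqrt\tau)$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, a majority of the runs do so, except with probability $e^{-L/8}\le\gamma^2/(2I)$. Assume this happens in every stage.

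In a stage that is not aborted, we then have

$$|b_i-u_i^T\vartheta|\le\frac N{8\sqrt\tau}\quad\text{for all }i\in U',\qquad|\hat N-N|\le\frac N8.$$

An approved user has $u_i^T\vartheta\ge(\frac7{16}-\frac18)N/\sqrt\tau>0$, so he is interested. By (3) and (4), at least $m/(4\tau)$ users have $u_i^T\vartheta\ge N/\sqrt{2\tau}$. They are all approved, because $\frac1{\sqrt2}-\frac18>\frac9{16}$.

In an aborted stage, more than $m/P$ users become blocked. In either case $U$ loses a fraction at least $1/(\tau P)$ of its users. After $I$ stages at most $\gamma n$ remain. □

## 5 Bounding the Spamming Loss

Three tasks remain. We must supply a set with few weak users, reduce the cost of Lemma 7 from $D$ to about $\tau\log D$, and prevent a rare wrong approval from causing spam proportional to $n$. Write $\ell=\log(\tau/\gamma)$. The *interest* of a set of users is the sum of $\max(0,r_i)$ over it.

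### 5.1 Screening

**Algorithm 3** Screening a set $V_0$ of unpushed users

1. Set $\mu_0=\tau\ell^2/\gamma$.
2. For $j=0,\dots,J$:
   - Push to each user of $V_j$ independently with probability $\min(1,2^j\mu_0/n)$, and compute $\hat r$ by Lemma 3.
   - Let $V_{j+1}$ consist of the unpushed users of $V_j$ with $\hat r_i\ge2\gamma-2^{-j}$. Discard the other unpushed users of $V_j$.
3. Return $V=V_{J+1}$.

**Lemma 8.** *For every constant $C_1$ there is a choice $J=O(\ell)$ such that, in expectation:*

1. *the spamming loss of Algorithm 3 is $O(\tau\ell^3/\gamma)$;*
2. *the discarded interest is $O(\gamma n)$;*
3. *$V$ has at most $(\gamma/\tau)^{C_1}n$ weak users.*

*The implied constants depend only on $C_1$.*

*Proof.* Let $\xi_i=|\hat r_i-r_i|$ in round $j$. By Lemma 3,

$$E\sum_{i\in V_j\text{ unpushed}}\xi_i^2\le\frac{Gn}{2^j\mu_0},\qquad G=C\tau(J+\ell).\tag{7}$$

If the sampling probability is 1, the sum is empty and (7) still holds.

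A user kept in round $j$ has

$$-r_i\le2^{-j}+\xi_i-2\gamma\le2^{-j}+\frac{\xi_i^2}{8\gamma}.$$

By (7), round $j+1$ has expected spamming loss at most $2\mu_0+G/(4\gamma)$. Round 0 has at most $\mu_0$. This proves the first claim for any $J=O(\ell)$.

Users with $r_i\le4\gamma$ have total interest at most $4\gamma n$. A user with $r_i>4\gamma$ who is discarded in round $j$ has $\xi_i\ge r_i/2+2^{-j}$, and hence $r_i\le2^j\xi_i^2$. By (7), these users have expected interest at most $(J+1)Gn/\mu_0=O(\gamma n)$.

Finally, take $J$ so large that $2^{-J}\le\gamma$. A weak user has $r_i<\gamma/2$, so if he is kept in round $J$ then $\xi_i>\gamma/2$. The expected number of such users is at most $4Gn/(\gamma^22^J\mu_0)$. This is at most $(\gamma/\tau)^{C_1}n$ when $J$ is a large enough multiple of $\ell$. □

### 5.2 Bounding Spam by the Logarithm of the Dislike Budget

We cannot tell which dislikes come from uninterested users. However, there are at most $D$ dislikes in all, so we can afford to treat each one as suspicious.

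Put $\delta=\gamma/(4D^2)$. Apply Lemma 2 to the screened set $V$, and let $\mathcal C$ consist of the containers with at most $2\delta n$ users.

**Barring rule.** Give each container in $\mathcal C$ weight 1. After each dislike in the approval procedure, double the weight of every container that holds the disliker. Bar a user, for the rest of the procedure, as soon as the containers holding him carry more than a fraction $1/D$ of the total weight.

**Lemma 9.** *At most $\gamma n$ users are barred. If $V$ has at most $\delta n$ uninterested users, then they produce at most $C\tau\ell$ dislikes during the approval procedure.*

*Proof.* For fixed weights, the fractions of weight carried by the users sum to at most $2\delta n$. So at most $2\delta nD$ users exceed $1/D$. The weights change at most $D$ times, so at most $2\delta nD(D+1)\le\gamma n$ users are ever barred.

A disliker was not barred when he received the news. Each dislike therefore multiplies the total weight by at most $1+1/D$, and the total never exceeds $e|\mathcal C|$. Some container in $\mathcal C$ holds all uninterested users of $V$, and its weight doubles at each of their dislikes. So these dislikes number at most

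$$\log_2(e|\mathcal C|)\le C\tau\log(\tau/\delta)\le C\tau\ell.\qquad\square$$

A *pass with parameter $\gamma$* takes a set of unpushed users. It runs Algorithm 3, and then the approval procedure with this barring rule. It outputs the approved users who are still unpushed, and discards its other unpushed users.

**Lemma 10.** *On any input, a pass has expected spamming loss at most $C\tau\ell^3/\gamma$ and discards expected interest at most $C\gamma n$. With probability at least $1-\gamma^2$, every user in its output is interested.*

*Proof.* Since $D\le(\tau/\gamma)^C$, we can choose an absolute constant $C_1$ in Lemma 8 with $(\gamma/\tau)^{C_1}\le\delta\gamma^2/(2D)$. By Markov's inequality, $V$ has more than $\delta n$ weak users with probability at most $\gamma^2/(2D)$. Even then, the approval procedure produces at most $D$ dislikes. By (1), this event adds at most 1 to the expected spamming loss.

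Otherwise the hypotheses of Lemmas 7 and 9 hold, because $\delta\le\gamma/(\tau P)$ and uninterested users are weak. By Lemma 9 and (1), the approval procedure has expected spamming loss at most $C\tau\ell$.

Overall, the conclusion of Lemma 7 fails with probability at most $\gamma^2$. When it holds, the output consists of interested users, and at most $2\gamma n$ users of $V$ are discarded. When it fails, the discarded interest is at most $n$. Adding the costs from Lemma 8 finishes the proof. □

### 5.3 Proof of Theorem 1

Let $\gamma_1=c\varepsilon\le1/4$ and $\gamma_j=2^{1-j}\gamma_1$. Run pass 1 on all users with nonzero vectors. Run pass $j$, with parameter $\gamma_j$, on the output of pass $j-1$. After the first pass with $\gamma_j^2\le1/n$, push to everyone in its output.

Every user who is missed was discarded in some pass. By Lemma 10, $E[M]\le Cn\sum_j\gamma_j\le\varepsilon n$ when $c$ is small enough.

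A pass $j\ge2$ causes no spamming loss unless its input contains an uninterested user. This has probability at most $\gamma_{j-1}^2=4\gamma_j^2$, and Lemma 10 applies conditionally on it. The final push has expected loss at most $n\cdot(1/n)=1$. Therefore

$$E[K]\le C\frac\tau{\gamma_1}\log^3\frac\tau{\gamma_1}+\sum_{j\ge2}4\gamma_j^2\cdot C\frac\tau{\gamma_j}\log^3\frac\tau{\gamma_j}+1\le C\frac\tau\varepsilon\log^3\frac\tau\varepsilon.\qquad\square$$

## 6 Lower Bounds on the Spamming Loss

Both constructions place blocks of users in orthogonal coordinate subspaces. Each block of $\theta^*$ is drawn independently from a finite set, and leftover users get the zero vector. We then multiply $\theta^*$ by a factor tending to infinity. For a fixed population and policy, $E[K]$ and $E[M]$ are continuous in $(p_1,\dots,p_n)$. It therefore suffices to work with the limiting probabilities.

### 6.1 Proof of Theorem 2

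Let $b=\lfloor\tau/3\rfloor$, $k=\lceil4\varepsilon n/b\rceil$ and $Q=\lfloor n/(bk)\rfloor$. Then $bk\le5\varepsilon n$, so $Q-1\ge1/(10\varepsilon)$.

Each of the $b$ blocks has $Q$ clusters of $k$ users, with cluster $j$ at $(\cos\frac{2\pi j}Q,\sin\frac{2\pi j}Q,1)$. Any one cluster can be strictly separated from the rest by a hyperplane through the origin. Choose it uniformly. In the limit its users always like the news, and the other users of the block always dislike it.

Fix a block, and condition on the policy's randomness and on all feedback outside the block. Let $q$ be the number of clusters the policy would try if every answer in the block were a dislike. It finds the interested cluster with probability $q/Q$. Its expected spamming loss in the block is at least

$$\frac1Q\Big(\frac{q(q-1)}2+(Q-q)q\Big)\ge\frac qQ\cdot\frac{Q-1}2.$$

Hence

$$\Pr(\text{the cluster is found})\le\frac{2E[K_{\text{block}}]}{Q-1}.\tag{8}$$

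Summing over blocks gives $E[M]\ge k\big(b-2E[K]/(Q-1)\big)$. Since $E[M]\le\varepsilon n\le kb/4$, we get $E[K]\ge\frac38b(Q-1)\ge c\tau/\varepsilon$. □

### 6.2 Proof of Theorem 3

Let

$$b=\Big\lfloor\frac\tau6\Big\rfloor,\quad n'=\Big\lfloor\frac nb\Big\rfloor,\quad k=\Big\lfloor\frac{\log n'}{4\log(1/\eta)}\Big\rfloor,\quad Q=\Big\lfloor\frac{n'}k\Big\rfloor,\quad R=\Big\lfloor\frac Qk\Big\rfloor.$$

A block has one user for each $(j,z)\in\{1,\dots,k\}\times\{1,\dots,Q\}$, with vector $(1,j,z,j^2,jz,z^2)$. Draw $\sigma$ uniformly from $\{1,\dots,R\}$ and, independently, $t$ uniformly from $\{1-Q,\dots,Q\}$. Let the score be a large multiple of

$$(z-\sigma j-t)^2-\tfrac12.$$

In the limit, the set $B$ of users on the line $z=\sigma j+t$ always dislikes the news. The other users dislike it with probability $\eta$, and have $r_i\ge1/2$. We have $|B|\le k$. Each user lies in $B$ with probability exactly $1/(2Q)$, and $\sigma$ is uniform given this event.

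Let $\mathbb P_0$ be the law under which every user of the block dislikes independently with probability $\eta$. The likelihood ratio of a fixed $B$ to $\mathbb P_0$ is $\prod_{i\in B}(1-y_i)/\eta$. So a mixture over $B$ has $\chi^2$ divergence $E[\eta^{-|B\cap B'|}]-1$ from $\mathbb P_0$, where $B'$ is an independent copy of $B$. We use this twice.

- For the feedback of the whole block, $\Pr(B\cap B'\ne\emptyset)\le k/(4Q)\le1/R$.
- For the feedback of the users other than $i$, given $i\in B$, the relevant set is $B\setminus\{i\}$. Two lines through $i$ share another user only if they coincide, which has probability $1/R$.

In both cases the divergence is at most $\eta^{-k}/R\le(n')^{1/4}/R$, which tends to 0 as $n'$ grows. For large $n'$, both total variation distances are at most $1/16$.

Whether the policy pushes to $i$ depends only on its own randomness and on the feedback of the other users. Comparing both laws with $\mathbb P_0$ gives

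$$\Pr(i\text{ pushed}\mid i\in B)\ge\Pr(i\text{ pushed})-\tfrac18.$$

For large $n'$ we have $Q\ge4$, and the blocks hold $n_0=bkQ\ge n/2$ users. Since $E[M]\le n/16$, the expected number of these users left unpushed is at most $n/8+bk\le n_0/2$. Therefore

$$E[K]\ge\frac1{2Q}\Big(\frac{n_0}2-\frac{n_0}8\Big)=\frac{3bk}{16}\ge c\,\tau\,\frac{\log(n/\tau)}{\log(1/\eta)}.\qquad\square$$

## 7 Niche News and the Pull Mode

Theorem 1 says little when the audience $A=\{i:s_i>0\}$ has fewer than $\varepsilon n$ members. A few readers who found the news on their own remove this limitation. We model them as *seeds*: independent uniform draws from a nonempty $A$, whose identities are revealed before any push.

**Theorem 4.** *Let $\varepsilon\in(0,1/4]$.*

1. *On every population there is a policy that, given $C(\tau/\varepsilon)\log(1/\varepsilon)$ seeds, has $E[M]\le\varepsilon|A|$ and $E[K]\le C(\tau/\varepsilon)\log^3(\tau/\varepsilon)$ for every $\theta^*$ with $A\neq\emptyset$.*
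2. *Let $\tau\ge4$ and allow at most $c\tau/\varepsilon$ seeds. There are arbitrarily large populations on which every policy with $E[M]\le\varepsilon|A|$ for all such $\theta^*$ has $\sup_{\theta^*}E[K]\ge n/16$.*

*Proof.* For the first claim, let $\hat A$ be a smallest set of the form $\{i:x_i^T\theta>0\}$ that contains all seeds. Then $|\hat A|\le|A|$. By the $\varepsilon$-net theorem [16], with probability at least $1-\varepsilon/4$, every halfspace that avoids the seeds contains at most $\varepsilon|A|/4$ members of $A$. Hence $E|A\setminus\hat A|\le\varepsilon|A|/2$. Apply Theorem 1 to the population $\hat A$ with parameter $\varepsilon/2$.

For the second claim, take $b=\lfloor(\tau-1)/3\rfloor$ blocks as in Section 6.1, each with $Q$ clusters of one user. In one further coordinate, add users who are always interested, so that $|A|=\lfloor b/(4\varepsilon)\rfloor$. For small $c$ there are at most $|A|/2$ seeds.

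The interested user of a block is then absent from the seeds with probability at least $1/2$. Given this event, his position is uniform and independent of the seeds, so (8) applies. Thus

$$\frac b2-\frac{2E[K]}{Q-1}\le E[M]\le\frac b4.$$

This gives $E[K]\ge b(Q-1)/8$, which is at least $n/16$ for large $Q$. □

## 8 Conclusion

We studied multi-topic news dissemination to an arbitrary finite population under logistic feedback. To miss at most $\varepsilon n$ of the interest, the worst-case expected spamming loss is of order $\tau/\varepsilon$, up to a factor $\log^3(\tau/\varepsilon)$, in the range of Theorem 2. The upper bound depends neither on the number of users nor on the lengths of the vectors. With about $\tau/\varepsilon$ random interested readers, the same guarantee holds relative to the size of the audience. If users also ignore the news with a fixed probability, at least logarithmic growth in $n$ is unavoidable on some populations.

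We have not closed the logarithmic gap between Theorems 1 and 2. The policy also uses nets and container families whose size can be exponential in $\tau$, and we leave open whether the same bound is attainable in polynomial time.
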